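# Robust Quadratic Matrix Inequalities via a Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Sturm and Zhang showed that a quadratic matrix inequality of a certain block form holds for all $X$ with $I-X^TDX\succeq0$ exactly when a linear matrix inequality in one nonnegative multiplier is solvable. We give a short, self-contained proof, for real matrices of any size and an arbitrary symmetric $D$. The multiplier comes from minimizing a quotient of two quadratic forms. It works because a quadratic form with a local minimum is positive semidefinite. We do not invoke the S-lemma or any theorem on convexity, separation or duality. The method also covers Frobenius-type bounds (for $D\succeq 0$), matrices with orthonormal columns (when these exist), and general quadratic matrix constraints that are strictly feasible.

**Keywords:** Linear Matrix Inequalities, Robust Optimization, S-Lemma, Rayleigh Quotient.

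**AMS subject classification:** 15A63, 90C22.

## 1 Introduction

Let $Q(X)$ be a symmetric matrix that depends quadratically on an uncertain matrix $X$. The requirement that $Q(X)\succeq0$ for every $X$ in a given set is called a robust Quadratic Matrix Inequality (QMI). It consists of infinitely many constraints, and one would like to exchange them for a single Linear Matrix Inequality (LMI) in the coefficients of $Q$.

In [7], Luo, Sturm and Zhang made this exchange for the mapping $C+X^TB+B^TX+X^TAX$, and for a bordered version of it, over the set $\{X\mid I-X^TDX\succeq0\}$. This result, their Theorems 3.3 and 3.5, is our subject. We prove it in the block form (7) of [7]. The pseudo-inverse form (6) of that paper requires an additional range condition, as we show by an example.

The proof in [7] passes from matrices to vectors by a rank-one substitution, treats a degenerate case with an unbounded family of matrices, and then cites the S-lemma of Yakubovich [12]. Van Waarde, Camlibel and Mesbahi [11] later obtained a generalization, again by reduction to the S-lemma. The difficulty lies in that citation. Indeed, a quadratic form that takes a positive value has matrix $\mathrm{diag}(1,-D)$ in suitable coordinates, so the case where $X$ has one column already implies the homogeneous S-lemma.

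There are three standard proofs of the S-lemma; see the survey [8]. The first combines the convexity theorem of Dines [4] with a separating line, and Hauser [6] gave a related proof using dual cones. The second uses semidefinite duality followed by a reduction to rank one [2, 9]. The third goes through a lemma of Yuan [13] on convex combinations of two forms. The shortest proof known to us is a folklore argument on lines. Given forms $f,g$ and any pair $u,v$ with $g(u)>0>g(v)$, one locates the two zeros of $s\mapsto g(u+sv)$ and eliminates the mixed term of $f$ between them, obtaining $f(v)/g(v)\le f(u)/g(u)$. A multiplier is then placed between the two families of quotients and is checked according to the sign of $g$.

Our observation is that the region $g<0$ need not be examined at all. If $f/g$ attains its minimum $t$ over the open set $\{g>0\}$, then the quadratic form $f-tg$ has a local minimum, and so it is nonnegative everywhere. A small perturbation of $f$ ensures that the minimum is attained. The resulting proof locates no zeros, compares no pairs of points, and makes no case distinction on the sign of $g$. It uses the compactness of the unit sphere, which the argument on lines avoids. Against that argument the saving is thus one of structure more than of length. Against the standard proofs, it removes the auxiliary theorems altogether.

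Two ingredients are borrowed. The rank-one substitution is from [7]. The use of a quotient that blows up at the boundary of its domain goes back at least to Debreu [3], who treated positive semidefinite $g$; there the set $\{g>0\}$ is dense and no further step is needed. What we add is the passage from a local to a global inequality, which makes this device work for indefinite $g$. The resulting lemma is a variant of Finsler's theorem [5]. We know of no earlier source for this proof of it, although results on pairs of forms have often been rediscovered [10]. We claim no novelty for the statements themselves.

Section 2 contains the lemma on quotients. Section 3 proves the main theorem and then derives its companions from [7]. The complete proof of the main result consists of Lemma 2.1 and the proof of Theorem 3.1. Section 4 applies the method to general, strictly feasible constraints.

All vectors and matrices are real. We write $\mathcal S^n$ for the symmetric matrices of order $n$, and $A\succeq B$ ($A\succ B$) when $A-B$ is positive semidefinite (definite). The Euclidean norm is $\|\cdot\|$, and $A^+$ is the Moore–Penrose inverse of $A$. A column vector with blocks $\xi,\eta,\gamma$ is written $(\xi,\eta,\gamma)$.

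## 2 Quotients of Quadratic Forms

Rayleigh's principle says that if $t$ is the minimum of $z^TMz/z^Tz$, then $M-tI\succeq0$. The next lemma allows an indefinite denominator.

**Lemma 2.1.** *Let $f$ and $g$ be quadratic forms on $\mathbb R^d$, and let $\Omega=\{z\mid g(z)>0\}$ be nonempty. Suppose that $f$ is positive at every nonzero boundary point of $\Omega$. Then $f/g$ attains a minimum $t$ over $\Omega$, and*

$$f(v)-t\,g(v)\ge0\quad\text{for all } v\in\mathbb R^d .$$

**Proof.** The quotient is constant along rays, so it has a minimizing sequence of unit vectors, which we may assume converges to some $u$. If $u$ were on the boundary of $\Omega$, then $g(u)=0<f(u)$ and the quotients would tend to $+\infty$. Hence $u\in\Omega$, and $u$ is a minimizer.

The quadratic form $h=f-tg$ is nonnegative on the open set $\Omega$ and vanishes at $u$. For any $v$ and small $s>0$ we have $u\pm sv\in\Omega$, and therefore

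$$0\le h(u+sv)+h(u-sv)=2h(u)+2s^2h(v)=2s^2h(v).$$

**Q.E.D.**

## 3 Robust Quadratic Matrix Inequalities

Fix integers $k\ge0$ and $m,n\ge1$, and data

$$H\in\mathcal S^k,\quad C\in\mathcal S^m,\quad A,D\in\mathcal S^n,\quad F\in\mathbb R^{k\times m},\quad G\in\mathbb R^{k\times n},\quad B\in\mathbb R^{n\times m}.$$

None of these matrices is assumed to be semidefinite or nonsingular. For $X\in\mathbb R^{n\times m}$, put

$$Q(X)=\begin{bmatrix}H&F+GX\\ (F+GX)^T& C+X^TB+B^TX+X^TAX\end{bmatrix},$$

and let

$$M=\begin{bmatrix}H&F&G\\F^T&C&B^T\\G^T&B&A\end{bmatrix},\qquad N=\begin{bmatrix}0&0&0\\0&I&0\\0&0&-D\end{bmatrix}.$$

For $z=(\xi,\eta,\gamma)\in\mathbb R^k\times\mathbb R^m\times\mathbb R^n$, write $f(z)=z^TMz$ and $g(z)=z^TNz=\|\eta\|^2-\gamma^TD\gamma$. The open set $\Omega=\{z\mid g(z)>0\}$ is nonempty, since it contains $(0,\eta,0)$ for $\eta\ne0$. Multiplying out gives

$$f(\xi,\eta,X\eta)=\begin{bmatrix}\xi\\ \eta\end{bmatrix}^TQ(X)\begin{bmatrix}\xi\\ \eta\end{bmatrix},\qquad g(\xi,\eta,X\eta)=\eta^T(I-X^TDX)\eta. \tag{1}$$

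The following is Theorem 3.5 of [7] in block form. For $k=0$ it is Theorem 3.3 of [7].

**Theorem 3.1.** *The robust QMI*

$$Q(X)\succeq0\quad\text{for all }X\text{ with } I-X^TDX\succeq0 \tag{2}$$

*holds if and only if*

$$M-tN\succeq0\quad\text{for some }t\ge0. \tag{3}$$

**Proof.** If (3) holds, then $f\ge tg$ everywhere, and (2) follows from (1).

Assume (2). Given $z=(\xi,\eta,\gamma)\in\Omega$ with $\eta\neq0$, take $X=\gamma\eta^T/\|\eta\|^2$. Then $X\eta=\gamma$ and

$$X^TDX=\frac{\gamma^TD\gamma}{\|\eta\|^2}\cdot\frac{\eta\eta^T}{\|\eta\|^2}\preceq I, \tag{4}$$

because the first factor is less than $1$ and the second is an orthogonal projector. So $f(z)\ge0$ by (1) and (2). Such points $z$ are dense in the open set $\Omega$, hence $f\ge0$ on the closure of $\Omega$.

For each $\epsilon>0$, Lemma 2.1 therefore applies to the forms $f+\epsilon\|\cdot\|^2$ and $g$. It gives

$$M+\epsilon I-t_\epsilon N\succeq0,\qquad\text{where}\quad t_\epsilon=\min_{z\in\Omega}\frac{f(z)+\epsilon\|z\|^2}{g(z)}. \tag{5}$$

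As $\epsilon\downarrow0$, the positive numbers $t_\epsilon$ decrease to a limit $t\ge0$, and (5) becomes (3). **Q.E.D.**

We remark that the limit is $t=\inf_\Omega f/g$. No multiplier can exceed this number, so the proof produces the largest one.

The proof tests (2) only on the matrices in (4). The uncertainty set can therefore be reduced, as in Propositions 3.4 and 3.6 of [7] (the latter in block form).

**Proposition 3.2.** *Let $D\succeq0$. Then (3) holds if and only if $Q(X)\succeq0$ for all $X$ with $\mathrm{Tr}(X^TDX)\le1$.*

**Proof.** Since $X^TDX\succeq0$, the trace bound implies $X^TDX\preceq I$, so (3) is sufficient. The matrix $X^TDX$ in (4) has trace $\gamma^TD\gamma/\|\eta\|^2<1$, so the proof of necessity above applies unchanged. **Q.E.D.**

We turn to the fractional formulation. Abbreviate $R=F+GX$ and $S=C+X^TB+B^TX+X^TAX$. The Schur complement criterion of Albert [1] states that, for symmetric $H$ and $S$,

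$$\begin{bmatrix}H&R\\R^T&S\end{bmatrix}\succeq0$$

if and only if

$$S\succeq0,\qquad R=RS^+S,\qquad H-RS^+R^T\succeq0. \tag{6}$$

Thus Theorem 3.1 and Proposition 3.2 can be restated as follows.

**Corollary 3.3.** *The three conditions (6) hold for all $X$ with $I-X^TDX\succeq0$ if and only if (3) holds. When $D\succeq0$, the constraint on $X$ may be replaced by $\mathrm{Tr}(X^TDX)\le1$.*

The fractional QMI printed in [7] lists $H\succeq0$, $S\succeq0$ and $H-RS^+R^T\succeq0$, and the proof there begins by identifying it with (2). This identification needs the range condition $R=RS^+S$. The condition is automatic when $S\succ0$, but it cannot be omitted in general.

**Counter-Example:** Take $k=m=n=1$, $F=D=1$ and $A=B=C=G=H=0$. Then $H$, $S$ and $H-RS^+R^T$ vanish for every $X$. However, the first row of $M-tN$ is $(0,1,0)$, so this matrix is never positive semidefinite.

Lemma 2.1 restricts the sign of $f$ only on the boundary of $\Omega$. For this reason it also yields Theorem 3.7 of [7], for which a second version of the S-lemma is cited there. We assume $n\ge m$, since otherwise no $X$ satisfies the constraint.

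**Theorem 3.4.** *Let $n\ge m$ and $D=I$. Then $Q(X)\succeq0$ for all $X$ with $X^TX=I$ if and only if $M-tN\succeq0$ for some $t\in\mathbb R$.*

**Proof.** Sufficiency follows from (1). For necessity, let $z=(\xi,\eta,\gamma)$ be a boundary point of $\Omega$, so that $\|\eta\|=\|\gamma\|$. Choose $X_0\in\mathbb R^{n\times m}$ with $X_0^TX_0=I$, and an orthogonal matrix $U$ that sends $X_0\eta$ to $\gamma$. With $X=UX_0$, relation (1) shows that $f(z)\ge0$.

Lemma 2.1 now gives (5). The last diagonal block of (5) reads $A+(\epsilon+t_\epsilon)I\succeq0$, whence $t_\epsilon\ge-\lambda_{\min}(A)-\epsilon$. So $t_\epsilon$ decreases to a finite limit $t$ as $\epsilon\downarrow0$, and $M-tN\succeq0$. **Q.E.D.**

## 4 General Quadratic Matrix Constraints

The last paragraph of the proof of Theorem 3.1 uses only that $\Omega$ is nonempty and that $f\ge0$ on its closure. The particular shape of $N$ plays no part in it. As an illustration, we give a self-contained proof of the matrix S-lemma of van Waarde, Camlibel and Mesbahi [11, Theorem 9]. The perturbation by $\delta I$ below is taken from their proof.

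For $X\in\mathbb R^{n\times m}$ and $Z\in\mathcal S^{m+n}$, write

$$T(X)=\begin{bmatrix}I\\X\end{bmatrix},\qquad Z[X]=T(X)^TZ\,T(X).$$

**Theorem 4.1.** *Let $M,N\in\mathcal S^{m+n}$, and suppose that $N[\bar X]\succ0$ for some $\bar X$. The following are equivalent:*

1. *$M[X]\succeq0$ for all $X$ with $N[X]\succeq0$;*
2. *$M[X]\succeq0$ for all $X$ with $N[X]\succ0$;*
3. *$M-tN\succeq0$ for some $t\ge0$.*

**Proof.** The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume 2, and define $f$, $g$ and $\Omega$ from $M$ and $N$ as before. The form $g$ is positive definite on the $m$-dimensional column space $L$ of $T(\bar X)$. In particular, $\Omega$ is nonempty.

Let $z\in\Omega$. Choose linearly independent $w_2,\dots,w_m\in L$ with $w_i^TNz=0$, and put $W=[z,w_2,\dots,w_m]$. Then $W^TNW$ is block diagonal with positive definite blocks. Let $U$ consist of the first $m$ rows of $W$, and $V$ of the remaining rows. For all sufficiently small $\delta>0$, the matrix $U+\delta I$ is nonsingular, and

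$$W_\delta=\begin{bmatrix}U+\delta I\\V\end{bmatrix}=T(X_\delta)(U+\delta I),\qquad X_\delta=V(U+\delta I)^{-1},$$

satisfies $W_\delta^TNW_\delta\succ0$. Hence $N[X_\delta]\succ0$, and statement 2 gives $W_\delta^TMW_\delta\succeq0$. Letting $\delta\downarrow0$ in the $(1,1)$ entry, we obtain $f(z)\ge0$.

Thus $f\ge0$ on the closure of $\Omega$. Lemma 2.1 gives (5) with $t_\epsilon>0$, and statement 3 follows on letting $\epsilon\downarrow0$. **Q.E.D.**
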